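# Learning Partial Sums Yields Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow and Klivans proved that if a class $C$ of polynomial-size circuits is PAC learnable, or exactly learnable, in randomized polynomial time, then $\mathsf{BPEXP}\not\subseteq C$. We give a short proof of this theorem from first principles. It uses no complete problem, collapse theorem or hierarchy theorem, and it assumes no closure property of $C$.

Our proof rests on the identity $P_i(x)=P_{i+1}(x,0)+P_{i+1}(x,1)$ for the partial sums of one explicit polynomial. Read in one direction, the identity defines a hard function. Read in the other, it lets a learner compute that function.

For the companion theorem on deterministic learners we include the argument of Klivans, Kothari and Oliveira, which we do not improve.

## 1 Introduction

An algorithm that learns a circuit class can be turned into an explicit function outside that class. Fortnow and Klivans [1] established this in two forms. They introduce the deterministic form as their main result (Theorem 10 of [1]) and the randomized form as their main theorem (Theorem 12 of [1]).

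The two forms have since had different histories. For deterministic learners, Harkins and Hitchcock [2] strengthened the conclusion. Klivans, Kothari and Oliveira [3] then reduced the proof to a brief adversary argument, and Oliveira [4] gave another proof through useful properties.

For randomized learners, every proof we know passes through a deep completeness theorem. The original proof combines the collapse of $\mathsf{EXP}$ to $\mathsf{MA}$ [5], Toda's theorem [6] and the $\#\mathsf P$-completeness of the Permanent [7]. The shortest later route we know is that of [3]. It relies on the self-reducible $\mathsf{PSPACE}$-complete language of Trevisan and Vadhan [8], which is extracted from the proof that $\mathsf{IP}=\mathsf{PSPACE}$. Volkovich [9] and Oliveira and Santhanam [10] obtain stronger statements with further machinery. See [11] for a recent survey.

### 1.1 Circuit Lower Bounds without Complete Problems

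We prove both theorems of Fortnow and Klivans at full strength. Write $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ and $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$.

**Theorem 1.** *Suppose a class $C$ of polynomial-size circuits has a deterministic exact learner, using membership and equivalence queries, that runs in time $2^{n^{o(1)}}$. Then $\mathsf E\not\subseteq C$, and hence $\mathsf{EXP}^{\mathsf{NP}}\not\subseteq C$.*

We have not found a proof of Theorem 1 simpler than the one in [3], and we include that proof for completeness. Our contribution is the proof of the randomized theorem, which covers Theorems 2, 4, 12 and 13 of [1]:

**Theorem 2.** *Suppose a class $C$ of polynomial-size circuits is PAC learnable in polynomial time (even if only under the uniform distribution and with membership queries), or is exactly learnable in randomized polynomial time. Then $\mathsf{BPE}\not\subseteq C$, and hence $\mathsf{BPEXP}\not\subseteq C$.*

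### 1.2 Our Approach

A hard truth table can be chosen one bit at a time, by always disagreeing with at least half of the small circuits that remain. This requires counting the remaining circuits. Earlier proofs use the learner to solve a complete problem, and then reduce the search for a hard function to that problem.

We apply the learner to the counts themselves. They are partial sums of a low-degree polynomial, so they already have the two properties for which the complete problem was needed. Each sum is obtained from two values of the next, which lets us answer the learner's queries. Each sum has low degree, which lets us correct the learner's errors. We therefore need neither the gadgets behind the completeness of the Permanent nor the quantified formulas and degree reduction behind [8]. We also need no finite field.

The individual techniques are known. The partial sums are those of the sum-check protocol [12]. Learning in stages is due to Impagliazzo and Wigderson [13] and is used in [1]. Placing successive polynomials at separate input lengths follows [8]. Correction along a random line is due to Beaver and Feigenbaum [14] and Lipton [15]; see also [16].

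The halving argument is folklore. The work closest in spirit to ours is that of Aaronson and van Melkebeek [17], who use it to simplify the Kabanets–Impagliazzo theorem. Combining their argument with Lemma 2 of [1] would avoid [5] and [6], but would still require the completeness of the Permanent.

### 1.3 Outline

Section 2 fixes the models and proves two small facts. Section 3 recalls the proof of Theorem 1, and Section 4 proves Theorem 2. Section 5 extends the proof to slower learners. We do not treat the arithmetic refinements in Section 5 of [1].

## 2 Preliminaries

We identify $C$ with the set of languages that its circuit families compute, so $C\subseteq\mathsf{P/poly}$. For a language $L$, we write $L_k$ for its characteristic function on $\{0,1\}^k$.

We take two textbook results as given [18].

1. A polynomial-time function can be computed at each input length by a circuit of NAND gates that is constructible in polynomial time.
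2. (Chernoff–Hoeffding) If each of $m$ independent trials errs with probability at most $1/4$, then the probability that at least half of them err is at most $e^{-m/8}$.

### 2.1 Learning Models

A *membership query* asks for the value of the target at a point. An *equivalence query* proposes a hypothesis, and receives either "yes" or a point where the hypothesis is wrong. An *exact learner* [19] must reach "yes" within its time bound, however the counterexamples are chosen. A randomized exact learner must do so with probability at least $2/3$.

A *PAC learner* [20] receives random labeled examples. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. In every model, hypotheses may have any representation that can be evaluated within the learner's time bound.

Theorem 2 needs only the following consequence of its assumptions.

**Definition 1.** *A language $L$ is* learnable *if some randomized $\mathsf{poly}(k)$-time algorithm does the following for all large $k$. Given membership queries to $L_k$, with probability at least $1-1/k^2$ it outputs a hypothesis that is* accurate*, meaning that it differs from $L_k$ on at most a $1/k^2$ fraction of inputs.*

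We put a clock on the algorithm and on its hypotheses, so the time bound holds even when queries are answered wrongly.

**Fact 1.** *Under either assumption of Theorem 2, every $L\in C$ is learnable.*

**Proof:** If the learner expects a size bound, supply the polynomial bound for $L$. For a PAC learner, take $\epsilon=\delta=1/k^2$ and label uniform examples by membership queries.

For an exact learner we follow Angluin [19]. Make up to $k$ independent runs. On an equivalence query $h$, compare $h$ with $L_k$ at $k^3$ random points. Return a disagreement if one is found, and otherwise output $h$ and stop. No output is produced with probability at most $3^{-k}$. Each inaccurate hypothesis passes its test with probability at most $e^{-k}$, and only polynomially many are tested. $\square$

### 2.2 A Property of Polynomials

**Fact 2.** *If $P$ is an integer polynomial of total degree less than $d$, then for all integer vectors $x$ and $r$,*
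$$P(x)=\sum_{j=1}^{d}(-1)^{j+1}\binom dj P(x+jr).$$

**Proof:** The polynomial $j\mapsto P(x+jr)$ has degree less than $d$. Taking a difference lowers the degree, so its $d$-th difference vanishes. At zero, this difference is $\pm\sum_{j=0}^d(-1)^j\binom djP(x+jr)$. $\square$

## 3 Lower Bounds from Deterministic Learners

The following argument is due to Klivans, Kothari and Oliveira [3].

**Proof of Theorem 1:** Start with the all-zero function $f_n$ on $\{0,1\}^n$ and with no string marked. Simulate the learner for at most $2^n$ steps, counting the time spent evaluating hypotheses, and answer as follows.

- On a membership query $x$, mark $x$ and return $f_n(x)$.
- On an equivalence query $h$, take the first unmarked string $z$. Set $f_n(z)=1-h(z)$, mark $z$, and return it.

Each query takes a step and marks at most one string, so $z$ always exists. Marked values never change, so every answer is correct for the final $f_n$. The functions $f_n$ define a language in $\mathsf E$.

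Suppose this language is in $C$. For large $n$, a run with target $f_n$ takes $2^{n^{o(1)}}<2^n$ steps, evaluations included. The simulation therefore reaches and answers a query $h=f_n$. This is impossible, since every equivalence query received a true counterexample. $\square$

If the learner expects a size bound, give it $n^a$, where $2^a$ is the largest power of two dividing $n$. Every exponent then occurs infinitely often, which suffices for the contradiction.

## 4 Lower Bounds from Randomized Learners

We define two languages $H$ and $K$, neither depending on $C$ or on the learner. We show that $H$ is hard, and that a learner for $K$ lets us compute $H$.

Fix $n\ge1$ and let $N=2^n$. Let $G:\{0,1\}^{N-1}\to\{0,1\}^N$ send the padded description of an $n$-input circuit to its truth table, and send malformed descriptions to $0^N$. In time $\mathsf{poly}(N)$, build a NAND circuit for $G$. By adding unused gates, give it exactly $m=2^{cn}$ nodes (inputs and gates), for a fixed integer $c\ge5$. Number the nodes so that the outputs are $1,\dots,N$. Define
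$$Q(x_1,\dots,x_m)=\prod_{\text{gates } g=\mathrm{NAND}(u,v)}(x_g-x_ux_v)^2 .$$

At a Boolean point, a factor is $1$ if its gate has the correct value and $0$ otherwise. So on $\{0,1\}^m$, the polynomial $Q$ is the indicator of the $2^{N-1}$ computations of the circuit. For $0\le i\le m$, let
$$P_i(x_1,\dots,x_i)=\sum_{x_{i+1},\dots,x_m\in\{0,1\}}Q(x_1,\dots,x_m).$$
Each $P_i$ has degree less than $d=4m$, and
$$P_0=2^{N-1},\qquad P_i(x)=P_{i+1}(x,0)+P_{i+1}(x,1),\qquad P_m=Q. \tag{1}$$

**The language $H$.** For $i=1,\dots,N$ in turn, choose the bit $y_i$ that minimizes $P_i(y_1,\dots,y_i)$, taking $0$ in a tie. Let $H_n$ be the function with truth table $y=y_1\cdots y_N$.

**Lemma 1.** *$H_n$ requires circuits of size $\Omega(2^n/n)$.*

**Proof:** By (1), each choice at least halves the current value, so $P_N(y)\le 2^{N-1}/2^N<1$. Since $P_N(y)$ counts the preimages of $y$ under $G$, there are none. Thus no circuit for $H_n$ has a description that fits in $N-1$ bits. A circuit of size $s\ge n$ can be described in $O(s\log s)$ bits, and the bound follows. $\square$

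**The language $K$.** This language lists the bits of the $P_i$ modulo $q=d!+1$. The numbers $1,\dots,d$ are invertible modulo $q$. Since $m\ge32$, we also have $2^m<q\le d^d\le2^{m^2}$.

For $1\le i<m$ and $0\le b<m^2$, reserve the input length
$$k=m^3+im^2+b.$$
These lengths lie in $[m^3,2m^3)$, so $k$ determines $n$, $i$ and $b$. A string $w\in\{0,1\}^k$, read as an integer, *names* the point $x\in\mathbb Z_q^i$ formed by its lowest $i$ digits in base $q$. Let $K_k(w)$ be bit $b$ of $P_i(x)\bmod q$. At unreserved lengths $K$ is empty. Direct summation shows that $K\in\mathsf E$.

**Lemma 2.** *If $K$ is learnable, then $H\in\mathsf{BPE}$.*

**Proof:** We build randomized procedures $R_m,\dots,R_1$, where $R_i$ is meant to compute $P_i\bmod q$. The procedure $R_m$ evaluates $Q\bmod q$ directly.

*Algorithm for computing the truth table of $H_n$:*

For $i=m-1$ down to $1$:

1. For each $b$, run the learner at length $k=m^3+im^2+b$ to get a hypothesis $h_{i,b}$. Answer a query that names $x$ with bit $b$ of $\big(R_{i+1}(x,0)+R_{i+1}(x,1)\big)\bmod q$.
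2. Let $A_i(x)$ be the procedure that returns the integer whose bit $b$, for each $b$, is the value of $h_{i,b}$ at a uniformly random name of $x$ of the corresponding length.
3. Let $R_i(x)$ return the most frequent result of $m$ independent trials. Each trial picks $r\in\mathbb Z_q^i$ uniformly and computes
$$\sum_{j=1}^d(-1)^{j+1}\binom dj A_i(x+jr)\bmod q .$$

Finally, choose $y_1,\dots,y_N$ as in the definition of $H$, with $R_i$ in place of $P_i$.

*Running time.* Once built, $R_i$ evaluates only the hypotheses $h_{i,b}$ and never calls $R_{i+1}$. The costs of the stages therefore add, and the total is $\mathsf{poly}(m)=2^{O(n)}$.

*One stage.* Suppose every hypothesis of stage $i$ is accurate, so each has error at most $m^{-6}$. Since $q^i\le 2^k$, every point has at least $\lfloor 2^k/q^i\rfloor\ge2^k/(2q^i)$ names. A random name of a uniform point thus equals any given string with probability at most $2\cdot2^{-k}$. Summing over the $m^2$ bits, $A_i$ differs from $P_i\bmod q$ at a uniform point with probability at most $2m^{-4}$.

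Now fix any $x$. For $1\le j\le d$, the point $x+jr$ is uniform, because $j$ is invertible modulo $q$. By Fact 2, a trial errs with probability at most $d\cdot2m^{-4}<1/4$. Hence $R_i(x)$ errs with probability at most $e^{-m/8}$.

*All stages.* Call it a *failure* when a run of the learner yields no accurate hypothesis, or when a call to some $R_i$ returns a wrong value. We bound the probability that a given run or call is the first failure.

A run that is the first failure had all its queries answered correctly, so the same coins would make it fail with the true oracle. This has probability at most $m^{-6}$. A call that is the first failure used accurate hypotheses and fresh coins, so this has probability at most $e^{-m/8}$. There are fewer than $m^3$ runs and $\mathsf{poly}(m)$ calls. The probability of any failure is therefore at most
$$m^{-3}+\mathsf{poly}(m)\,e^{-m/8}=o(1).$$
The uniform choices can be made from coin flips by rejection sampling with $m$ attempts each. This adds only $\mathsf{poly}(m)2^{-m}$ to the error.

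At Boolean points we have $0\le P_i\le2^{N-1}<q$, so the residues are the true counts. In the absence of failure, the algorithm thus produces exactly $y$, and we output the bit indexed by the input. The finitely many small $n$ are handled by a table. $\square$

**Proof of Theorem 2:** If $K\notin C$ we are done, since $K\in\mathsf E\subseteq\mathsf{BPE}$. Otherwise $K$ is learnable by Fact 1, so $H\in\mathsf{BPE}$ by Lemma 2. By Lemma 1, $H\notin C$. $\square$

## 5 Lower Bounds from Slower Learners

Fortnow and Klivans asked whether randomized learners running in subexponential time also yield lower bounds. Oliveira and Santhanam [10] showed that even far weaker learners do, for classes closed under projections. The subexponential case also follows from our proof by padding.

**Theorem 3.** *Let $t(k)=2^{k^{o(1)}}$ be nondecreasing and time-constructible, with $t(k)\ge k$. Suppose every language in a class $C\subseteq\mathsf{P/poly}$ satisfies Definition 1 with time $\mathsf{poly}(t(k))$ in place of $\mathsf{poly}(k)$. Then $\mathsf{BPE}\not\subseteq C$.*

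**Proof:** As before, we may assume $K\in C$. The algorithm of Lemma 2 now takes time $\mathsf{poly}(T(n))$, where $T(n)=t(2m^3)=2^{m^{o(1)}}$. Its error is still $o(1)$, since $2^{m^{o(1)}}e^{-m/8}\to0$.

Define $H'$ as follows. On an input of length $\ell$, find the largest positive $n\le\ell$ with $T(n)\le2^\ell$, and apply $H_n$ to the first $n$ bits. Reject if there is no such $n$. Then $H'\in\mathsf{BPE}$. Since $T(n)=2^{2^{o(n)}}$, we have $n=\omega(\log\ell)$. By Lemma 1, $H'$ requires circuits of size $\Omega(2^n/n)=\ell^{\omega(1)}$. $\square$

**Conclusions and Open Problems.** The lower bound from randomized learning needs no complete problem, because the counts that define a hard function can be learned directly. One difference from the deterministic case remains. Section 3 constructs a single language outside $C$, while Section 4 shows only that one of two languages witnesses the lower bound. We do not know whether a direct adversary argument, with no polynomials and no case distinction, can prove Theorem 2.
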